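# How Dimension Governs the Approximability of Hiding Links in Euclidean Spatial Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a spatial network, a link is predicted when the feature vectors of its endpoints are close. Godziszewski, Vorobeychik and Michalak (AAMAS 2023) asked how an adversary can hide target links by perturbing these vectors. We study how well the smallest sufficient perturbation radius can be approximated when features are real, distances and perturbations are Euclidean, and the set of movable nodes is given. Let $n$ be the number of nodes. Let $d$ be the codimension of the affine hull of the immovable nodes, or the number of features if all nodes can move.

For fixed $\gamma>0$ and $\ln n\le d\le n^{1-\gamma}$, we show that a ratio of $1+\Omega(\sqrt{\ln n/d})$ is NP-hard to achieve, even if all nodes can move and the targets form a planar bipartite graph. We match this with a randomized polynomial-time algorithm of ratio $1+O(\sqrt{\ln n/d})$. For $1\le d\le\ln n$, we give a randomized algorithm of ratio $O(n^{1/d})$ and show that $n^{(1-\gamma)/d}/6$ is NP-hard. For $d=0$ and an unbounded number of features, even exponential ratios are NP-hard. The main algorithmic tool is a monotone version of the Johnson–Lindenstrauss lemma.

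## KEYWORDS

Link prediction; Hardness of approximation; Semidefinite programming; Dimension reduction

## 1 INTRODUCTION

People with similar attributes tend to be connected, so an analyst who sees the attributes can infer relationships that were never disclosed. Those who wish to conceal a relationship can respond by changing their attributes. Since large changes attract attention, they would like the largest change to be as small as possible.

Godziszewski, Vorobeychik and Michalak [14] formalized this conflict for nodes embedded in $\mathbb R^D$ and proved that choosing which nodes to perturb is NP-hard. They also stated two positive results for real features: a convex programming solution when the movable nodes are fixed and the edge likelihood is convex, and a 2-approximation in general.

We ask how far such guarantees can be pushed in the Euclidean setting. The answer depends on the *free dimension* $d$, the number of independent directions in which all immovable nodes agree. When $d$ is much larger than $\log n$, convex programming improves the factor 2 to $1+o(1)$. When $d$ is much smaller than $\log n$, no constant factor is possible unless P = NP. Thus both statements in [14] need an additional hypothesis.

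For a fixed set of movable nodes and any fixed $\gamma\in(0,1)$, our results are as follows.

1. For $\ln n\le d\le n^{1-\gamma}$, approximating the radius within $1+c_\gamma\sqrt{\ln n/d}$ is NP-hard for some $c_\gamma>0$, even for planar bipartite targets (Theorem 1).
2. For $d\ge\ln n$, a randomized polynomial-time algorithm achieves the ratio $1+O(\sqrt{\ln n/d})$ (Theorem 6).
3. For $1\le d\le \ln n$, the ratio $10n^{1/d}$ is achievable in randomized polynomial time (Theorem 4), while $n^{(1-\gamma)/d}/6$ is NP-hard (Theorem 2).
4. For $d=0$, with $D$ part of the input, the ratio $2^{n^C}$ is NP-hard for every constant $C$, even with one movable node (Theorem 3).

Unless NP $\subseteq$ BPP, the best polynomial-time ratio is therefore $1+\Theta(\sqrt{\ln n/d})$ throughout the first range, and the exponent $1/d$ is optimal in low dimension.

## 2 RELATED WORK

When every pair is a target and every node can move, our problem is *movement to independence*, studied in the plane by Demaine et al. [9] and by Dumitrescu and Jiang [10]. As noted in [11], the ratio of the algorithm in [9] is unbounded when the optimal radius is close to zero. Work on distant representatives and dispersion [6, 11, 12] instead fixes the allowed movement and maximizes the separation. Fomin et al. [13] study parameterizations by the number of moved points and the radius. We know of no earlier work that determines how the approximability of the radius depends on the dimension.

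When all nodes start at one point, the problem is a low-dimensional form of vector coloring [19]. One can then solve a semidefinite program and reduce its rank by random projection [18, 25]. The limits of dimension reduction are known [1, 17, 22], and approximate low-rank completion is NP-hard [7, 16]. For general starting positions, random projection alone gives no multiplicative guarantee. A random displacement of length $\epsilon$ changes a squared distance by a cross term of order $\epsilon/\sqrt d$. For small $\epsilon$ this overwhelms the intended gain, which is of order $\epsilon^2$. Our algorithm makes all these cross terms nonnegative. Our main lower bound also comes from the starting positions, since vector coloring is trivial on bipartite graphs.

Several ingredients are borrowed. The relaxation has the form used for sensor localization by Biswas and Ye [4]. Monotone families are the infinitesimal expansive motions of rigidity theory [8]. Lemma 6 is a case of the theorem of Aurenhammer, Hoffmann and Aronov [2] on power diagrams. Projecting a Gaussian vector onto a convex set of large measure is also the main step in Rothvoss's discrepancy algorithm [23]. Lemma 2 is a standard approximation of the ball by a polytope [3, 20].

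## 3 BACKGROUND

A spatial network has nodes $[n]=\{1,\dots,n\}$ with features $x_1,\dots,x_n\in\mathbb Q^D$. In [14], the likelihood of a link is a function $f$ of the vector $z=(|x_{i,k}-x_{j,k}|^p)_{k\le D}$, and the link is hidden if $f(z)\le\theta$. We take $p=2$ and let $f$ be a strictly decreasing function of $\sum_k z_k$ that attains the value $\theta$. We choose units so that a link is hidden exactly when its endpoints are at distance at least 1. One example is the convex function $f(z)=1/(1+\sum_kz_k)$ with $\theta=1/2$. The observed edges play no role once $f$ is given. All norms are Euclidean unless marked otherwise.

A family of vectors $g_1,\dots,g_n$ is *monotone on* points $y_1,\dots,y_n$ if
$$\langle y_i-y_j,\;g_i-g_j\rangle\ge0\qquad\text{for all }i,j.$$

Throughout, $Z$ is a Gaussian vector in $\mathbb R^d$ with mean zero and covariance $I/d$. If $\varphi$ is 1-Lipschitz and $t\ge0$, then
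$$\Pr[\varphi(Z)\ge\mathbb E\varphi(Z)+t]\le e^{-dt^2/2},\qquad \Pr[\varphi(Z)\le\mathbb E\varphi(Z)-t]\le e^{-dt^2/2},\tag{1}$$
and $\operatorname{Var}\varphi(Z)\le1/d$ [5, Theorems 5.6 and 3.20].

## 4 ATTACK MODEL

The Attacker is given a set $H$ of target pairs and a set $A\subseteq[n]$ of *movable* nodes. The other nodes are *pinned*. The following is the optimization version of Fixed-SALPSN from [14].

**Problem 1 (Min-Radius).** *An attack is a family $\delta_1,\dots,\delta_n\in\mathbb R^D$, with $\delta_i=0$ for $i\notin A$, such that*
$$\|(x_i+\delta_i)-(x_j+\delta_j)\|\ge1\qquad\text{for all }\{i,j\}\in H.$$
*Find an attack of minimum radius $\max_i\|\delta_i\|$. The minimum is denoted by* OPT.

Targets with two pinned ends can be checked directly, so we assume that every target meets $A$. We also assume that some target is initially at distance less than 1.

The *free subspace* $W$ is the orthogonal complement of $\operatorname{span}\{x_i-x_j:i,j\notin A\}$, and the *free dimension* is $d=\dim W$. If all nodes are movable, then $d=D$. Each pinned node lowers $d$ by at most one, and nodes that belong to no target may be deleted first.

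We compare the Attacker with a stronger one who may invent new features.

**Problem 2 (Lifted Min-Radius).** *A lifted attack is a family $(a_i,w_i)\in\mathbb R^D\times\mathbb R^n$, equal to zero for $i\notin A$, such that the points $y_i=x_i+a_i$ satisfy*
$$\|y_i-y_j\|^2+\|w_i-w_j\|^2\ge1\qquad\text{for all }\{i,j\}\in H.\tag{2}$$
*Find a lifted attack of minimum radius $\max_i\|(a_i,w_i)\|$. The minimum is denoted by* SDP.

Clearly $\mathrm{SDP}\le\mathrm{OPT}$. Problem 2 is a semidefinite program in the variables $a_i$ and $M_{ij}=\langle a_i,a_j\rangle+\langle w_i,w_j\rangle$. Indeed, the squared radius is $\max_iM_{ii}$, and (2) reads
$$\|x_i-x_j\|^2+2\langle x_i-x_j,a_i-a_j\rangle+M_{ii}-2M_{ij}+M_{jj}\ge1.$$
The vectors $w_i$ exist exactly when $M\succeq(\langle a_i,a_j\rangle)_{i,j}$, which is a linear matrix inequality by the Schur complement.

Once the variables of pinned nodes are removed, the program is strictly feasible. Moreover,
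$$\tfrac12\max_{\{i,j\}\in H}(1-\|x_i-x_j\|)\le\mathrm{SDP}\le1.$$
Hence the ellipsoid method [15] finds, in polynomial time, a rational feasible solution with exponentially small relative error.

## 5 COMPLEXITY ANALYSIS

Our main reduction uses pairs of nodes that must spend almost their whole budget on separating from each other. Such a pair acts as a wall for a third node. With enough walls, that node is effectively confined to three coordinates, where it has to choose a color. We start from a result of Kratochvíl.

**Lemma 1** [21]. *It is NP-complete to decide whether a partial 3-coloring of a planar bipartite graph extends to a proper 3-coloring.*

The next lemma supplies the directions of the walls.

**Lemma 2.** *Let $1\le b\le D$ and $1\le m\le D$ be integers, and put $\beta=\frac13\sqrt{b/D}$. In time polynomial in $D$ and $12^b$, one can construct a set $B$ of at most $m\cdot 12^b$ rational unit vectors in $\mathbb R^m$ such that*
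$$\max_{s\in B}\langle s,y\rangle\ge\beta\|y\|\qquad\text{for all }y\in\mathbb R^m.$$

*Proof.* Split the coordinates into $\lceil m/b\rceil\le2D/b$ blocks of size at most $b$. In a block of size $k$, list the nonzero integer vectors of $\ell_1$-norm at most $3k/2$. There are at most $2^k\binom{\lfloor5k/2\rfloor}{k}\le12^k$ of them. For each one, put into $B$ a rational unit vector of that block within angle $30^\circ$ of it. Such a vector is obtained by rounding in stereographic coordinates.

Let $y\ne 0$. Its restriction $y'$ to some block has norm at least $\sqrt{b/(2D)}\,\|y\|$. Scale $y'$ to length $\sqrt k$, where $k$ is the size of the block, and round each coordinate to the nearest integer. The rounding error has length at most $\sqrt k/2$. The rounded vector is therefore on the list and within angle $30^\circ$ of $y'$. Some $s\in B$ is then within $60^\circ$ of $y'$, and $\langle s,y\rangle\ge\|y'\|/2\ge\beta\|y\|$. □

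Fix $0<\epsilon\le1/100$ and put $h=1-\epsilon^2/2$, so that $h^2+\epsilon^2=1+\epsilon^4/4$. A *wall* for a node $u$ in a unit direction $s$ consists of two new movable nodes $p,q$ at
$$x_p=x_u+(h+\epsilon)s,\qquad x_q=x_u+(h+1-\epsilon)s,$$
together with the targets $\{u,p\}$ and $\{p,q\}$.

**Lemma 3.** *A wall has the following properties.*

*(a) If $\|\delta_u\|=\epsilon$ and $\langle s,\delta_u\rangle\le0$, then $\delta_p=-\epsilon s$ and $\delta_q=\epsilon s$ hide both of its targets.*

*(b) Every attack of radius at most $\epsilon+\epsilon^3$ satisfies $\langle s,\delta_u\rangle\le7\epsilon^3$.*

*Proof.* In (a), the nodes $p$ and $q$ end at distance 1. The squared distance of $u$ and $p$ becomes $\|hs-\delta_u\|^2\ge h^2+\epsilon^2\ge1$.

For (b), put $R=\epsilon+\epsilon^3$. Since $\{p,q\}$ is hidden and $\|\delta_q\|\le R$, we have $\|(1-2\epsilon)s-\delta_p\|\ge1-R$. Squaring and using $\|\delta_p\|\le R$ gives
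$$-2(1-2\epsilon)\langle s,\delta_p\rangle\ge1-2R-(1-2\epsilon)^2=2\epsilon(1-2\epsilon)-2\epsilon^3.$$
The deviation $\xi=\delta_p+\epsilon s$ therefore satisfies $\langle s,\xi\rangle\le2\epsilon^3$, and
$$\|\xi\|^2=\|\delta_p\|^2-\epsilon^2+2\epsilon\langle s,\xi\rangle\le9\epsilon^4.$$
In particular, $\|\xi-\delta_u\|\le\epsilon+4\epsilon^2$. Since $\{u,p\}$ is hidden,
$$1\le\|hs+\xi-\delta_u\|^2\le h^2+4\epsilon^3-2h\langle s,\delta_u\rangle+(\epsilon+4\epsilon^2)^2.$$
Hence $2h\langle s,\delta_u\rangle\le12\epsilon^3+17\epsilon^4\le 13\epsilon^3$, which implies the claim. □

**Lemma 4.** *Let $F$ be a bipartite graph on $N$ vertices with nonempty lists $L(u)\subseteq\{1,2,3\}$. Let $D\ge4$ and $1\le b\le D$. In time polynomial in $N$, $D$ and $12^b$, one can construct a number $\epsilon>0$ with $\epsilon^2\ge10^{-5}\sqrt{b/D}$ and an instance in $\mathbb R^D$ such that:*

1. *there are at most $3ND\cdot12^b$ nodes, all movable;*
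2. *the target graph is $F$ with pendant paths attached;*
3. *if $F$ has a proper coloring from its lists, then $\mathrm{OPT}\le\epsilon$;*
4. *otherwise, $\mathrm{OPT}>(1+\epsilon^2)\epsilon$.*

*Proof.* We first describe the construction. Put $\beta=\frac13\sqrt{b/D}$ and $\epsilon=1/\lceil100/\sqrt\beta\rceil$. Then
$$10^{-5}\sqrt{b/D}\le\epsilon^2\le10^{-4}\beta.$$
Let $e_0,e_1,e_2,e_3$ be the first four basis vectors. Let $B$ be the set from Lemma 2 in the other $D-4$ coordinates, with $B=\emptyset$ if $D=4$.

Place one side of $F$ at the origin and the other at $(1-\epsilon^2)e_0$. Make each edge of $F$ a target. Give each vertex $u$ its own wall in every direction of
$$S_u=\{e_0,-e_0,-e_1,-e_2,-e_3\}\cup\{e_c:c\in\{1,2,3\}\setminus L(u)\}\cup B.$$
Since $|S_u|\le D\cdot12^b$, properties 1 and 2 hold.

Suppose that $c$ is a proper coloring from the lists. Set $\delta_u=\epsilon e_{c(u)}$. Then $\langle s,\delta_u\rangle\le0$ for all $s\in S_u$, so Lemma 3(a) handles the walls. The ends of each edge of $F$ are at squared distance $(1-\epsilon^2)^2+2\epsilon^2\ge1$. This proves property 3.

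Conversely, take an attack of radius at most $\epsilon+\epsilon^3$ and put $y_u=\delta_u/\epsilon$. By Lemma 3(b),
$$\|y_u\|\le1+\epsilon^2,\qquad\langle s,y_u\rangle\le7\epsilon^2\quad\text{for all }s\in S_u.\tag{3}$$
For an edge $uv$ of $F$, the $e_0$-coordinates of $y_u$ and $y_v$ differ by at most $14\epsilon^2$. Since the edge is hidden,
$$1\le(1-\epsilon^2)^2+28\epsilon^3+\epsilon^2\|y_u-y_v\|^2.$$
Thus $\|y_u-y_v\|^2\ge2-\epsilon^2-28\epsilon$, and so
$$\|y_u-y_v\|>1.3.\tag{4}$$

Define
$$\hat y_u=\sum_{c\in L(u)}\max\{0,\langle e_c,y_u\rangle\}\,e_c .$$
By (3), each of the first four coordinates of $y_u-\hat y_u$ has absolute value at most $7\epsilon^2$. By (3) and Lemma 2, the remaining part has norm at most $7\epsilon^2/\beta$. Consequently $\|y_u-\hat y_u\|<0.01$.

Color $u$ with an element of $L(u)$ at which $\hat y_u$ has a largest coordinate. That coordinate is at least $\|\hat y_u\|/\sqrt3$. Suppose that adjacent vertices $u,v$ get the same color. Both $\hat y_u$ and $\hat y_v$ are nonnegative, so
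$$\|\hat y_u-\hat y_v\|^2\le\|\hat y_u\|^2+\|\hat y_v\|^2-\tfrac23\|\hat y_u\|\|\hat y_v\|\le\tfrac43(1+\epsilon^2)^2.$$
The last step holds because the middle expression is convex in each norm, and both norms lie in $[0,1+\epsilon^2]$. It follows that $\|y_u-y_v\|<1.2$, contradicting (4). The coloring is therefore proper, which proves property 4. □

**Theorem 1.** *Fix $\gamma\in(0,1)$ and a polynomial-time computable function $D=D(n)$ with $4\le D\le n^{1-\gamma}$ for large $n$. It is NP-hard to approximate Min-Radius on $n$ nodes in $\mathbb R^D$ within*
$$1+10^{-6}\sqrt\gamma\,\min\Big\{1,\sqrt{\ln n/D}\Big\}.$$
*This holds even if all nodes are movable, so that $d=D$, and the target graph is planar and bipartite.*

*Proof.* Take an instance from Lemma 1 with $N$ vertices, where we may assume that $N$ is large. Give each precolored vertex the list containing only its color, and give the other vertices the list $\{1,2,3\}$. Put
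$$n=N^{\lceil3/\gamma\rceil},\qquad D=D(n),\qquad b=\min\{D,\lfloor\log_{12}N\rfloor\},$$
and apply Lemma 4. The instance has at most $3N^2D\le N^3D\le n$ nodes, and we pad it with isolated nodes. Pendant paths preserve planarity and bipartiteness.

Since $\lfloor\log_{12}N\rfloor\ge(\ln N)/5\ge\gamma(\ln n)/20$, the gap $1+\epsilon^2$ is at least the stated factor. □

The construction also gives an unconditional lower bound for the relaxation.

**Corollary 1.** *For $D\ge4$ and $1\le b\le D$, there is an instance in $\mathbb R^D$ with at most $6D\cdot12^b$ nodes, all movable, whose target graph is a tree and for which*
$$\mathrm{OPT}>\big(1+10^{-5}\sqrt{b/D}\big)\,\mathrm{SDP}.$$

*Proof.* Apply Lemma 4 to a single edge with both lists equal to $\{1\}$. Then $\mathrm{OPT}>(1+\epsilon^2)\epsilon$. For a lifted attack of radius $\epsilon$, move the two ends by $\epsilon$ and $-\epsilon$ in one new coordinate, and move the walls as in Lemma 3(a). □

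In low dimension the gap is much larger. The proof uses the familiar device of coloring points by a net, as in [16].

**Theorem 2.** *Fix $\gamma\in(0,1)$ and a polynomial-time computable function $D=D(n)$ with $1\le D\le\ln n$ for large $n$. It is NP-hard to approximate Min-Radius on $n$ nodes in $\mathbb R^D$ within $n^{(1-\gamma)/D}/6$, even if all nodes are movable.*

*Proof.* Let $H$ be a graph on $n$ vertices with chromatic number $\chi\ge2$, and place all its vertices at the origin. By comparing volumes, a maximal set with pairwise distances at least 1 in a ball of radius $\chi^{1/D}$ has at least $\chi$ points. Sending each color class to its own point shows that $\mathrm{OPT}\le\chi^{1/D}$.

An attack has radius $R\ge1/2$. The ball of radius $R$ is covered by at most $(4R+1)^D\le(6R)^D$ open balls of radius $1/2$. The nodes that end in one such ball form an independent set, so $\chi\le(6R)^D$.

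An $\alpha$-approximation of OPT thus determines $\chi$ within a factor $(6\alpha)^D$. Zuckerman [26] proved that approximating $\chi$ within $n^{1-\gamma}$ is NP-hard. □

Finally, we consider pinned nodes that affinely span the whole space.

**Theorem 3.** *For every positive integer $C$, it is NP-hard to approximate Min-Radius within $2^{n^C}$ when $D$ is part of the input. This holds even if $d=0$, one node is movable, and the target graph is a star.*

*Proof.* We reduce from Positive 2-in-4-SAT. Given a nonempty collection of four-element subsets $T$ of $[N]$, it asks for $\sigma\in\{-1,1\}^N$ with $\sum_{i\in T}\sigma_i=0$ for every $T$. This is NP-complete by Schaefer's theorem [24]. Repeated variables in a clause can be avoided, because two clauses $\{i,k,l,m\}$ and $\{j,k,l,m\}$ with fresh $k,l,m$ express $\sigma_i=\sigma_j$.

The instance lies in $\mathbb R^N$. It has one movable node at the origin, two pinned nodes per variable, and two per clause. This determines $n$. Put
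$$K=N2^{n^C},\qquad\lambda=\frac1{100NK^2},\qquad\rho=1-\frac{N\lambda^2}2,\qquad s_T=\frac12\sum_{i\in T}e_i.$$
The pinned nodes are at $\pm(1+\lambda)e_i$ and $\pm\rho s_T$, so $d=0$. Each forms a target with the movable node.

If $\sigma$ is a solution, then the displacement $\lambda\sigma$ is an attack of radius $\lambda\sqrt N$. Indeed, its distance from $\pm(1+\lambda)e_i$ is at least 1 in coordinate $i$ alone. Its squared distance from $\pm\rho s_T$ is $N\lambda^2+\rho^2\ge1$.

Conversely, let $\lambda v$ be an attack with $\|v\|\le K$. The variable targets give
$$|v_i|\le\frac{2+\lambda+\lambda K^2}{2(1+\lambda)}\le1+\frac1{200N}.$$
The clause targets give
$$\|v\|^2-\frac{\rho}{\lambda}\Big|\sum_{i\in T}v_i\Big|\ge\frac{1-\rho^2}{\lambda^2}\ge N-0.01.$$
It follows that $|\sum_{i\in T}v_i|\le\lambda K^2/\rho\le0.02$, and that
$$v_i^2\ge N-0.01-(N-1)\Big(1+\frac1{50N}\Big)\ge0.97.$$
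Each $v_i$ is therefore within $0.02$ of its sign. The signs in a clause sum to an integer of absolute value at most $0.1$, so they form a solution.

An unsatisfiable instance thus has $\mathrm{OPT}>\lambda K$, and $K/\sqrt N\ge2^{n^C}$. □

Theorem 3 also applies when the Attacker may choose any single node to move, since the center is the only node common to the two detected targets of a clause. Unless P = NP, it therefore rules out reading [14, Theorems 4 and 6] as unrestricted polynomial-time guarantees on the radius. The obstacle is that convexity of $f$ in $z$ does not imply convexity in the perturbation.

## 6 ALGORITHMIC RESULTS

We now match Theorems 1 and 2. Assume $d\ge1$, and fix a lifted attack $(a_i,w_i)$ whose radius $\epsilon$ is SDP up to negligible error. Put $y_i=x_i+a_i$. We must replace the invented features $w_i$ by displacements in the original space.

Call $g_1,\dots,g_n\in W$ *admissible* if the family is monotone on $y_1,\dots,y_n$ and takes a single value $g_0$ on the pinned nodes. If there are no pinned nodes, put $g_0=0$. Let $P$ be the orthogonal projection onto $W$. For families in $W$, monotonicity on the $y_i$ is equivalent to monotonicity on the $Py_i$. All pinned nodes have the same projection.

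**Lemma 5.** *If $g$ is admissible and $\|g_i-g_j\|\ge\|w_i-w_j\|$ for every target $\{i,j\}$, then $\delta_i=a_i+g_i-g_0$ is an attack.*

*Proof.* Pinned nodes do not move. The new squared distance of a target is
$$\|y_i-y_j\|^2+2\langle y_i-y_j,g_i-g_j\rangle+\|g_i-g_j\|^2,$$
which is at least 1 by monotonicity and (2). □

**Theorem 4.** *If $d\ge1$, an attack of radius at most $10n^{1/d}\cdot\mathrm{SDP}$ can be found in expected polynomial time.*

*Proof.* Treat the pinned nodes as one item and each movable node as its own item. Draw uniform points from the ball in $W$ of radius $2\epsilon(2n)^{1/d}$ about the origin. Keep a point if it is at distance at least $2\epsilon$ from those already kept, and stop when there is one point per item. By comparing volumes, each draw is kept with probability at least $1/2$.

Use a maximum-weight perfect matching to assign the points $g_i$ to the items so as to maximize $\sum_i\langle Py_i,g_i\rangle$, where the sum is over items. Exchanging two points cannot increase the sum, and this is exactly monotonicity.

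The ends of a target are different items, so $\|g_i-g_j\|\ge2\epsilon\ge\|w_i-w_j\|$. Lemma 5 gives an attack of radius at most $\epsilon+4\epsilon(2n)^{1/d}\le9n^{1/d}\epsilon$. □

To approach the ratio 1, we must preserve the geometry of the $w_i$. We do this by giving each point a convex region of displacements, so that any choice from these regions is monotone. We include the short proof of the following known fact.

**Lemma 6** [2]. *For distinct $p_1,\dots,p_k\in\mathbb R^d$, there are closed convex sets $C_1,\dots,C_k$ such that $\Pr[Z\in C_i]=1/k$ and*
$$\langle p_i-p_j,g-g'\rangle\ge0\qquad\text{for all }g\in C_i,\ g'\in C_j.$$

*Proof.* For $t\in\mathbb R^k$, let $C_i(t)$ be the set of $g$ for which the index $i$ maximizes $\langle p_i,g\rangle-t_i$. This set is a polyhedron. Adding the defining inequalities for $g\in C_i(t)$ and $g'\in C_j(t)$ gives the required inequality.

To choose $t$, consider the convex function
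$$\Phi(t)=\mathbb E\max_i\big(\langle p_i,Z\rangle-t_i\big)+\frac1k\sum_it_i.$$
Adding a constant to all $t_i$ does not change it. On the hyperplane $\sum_it_i=0$ we have $\Phi(t)\ge\max_i(-t_i)$, so $\Phi$ attains its minimum. Ties have probability zero, so $\Phi$ is differentiable with $\partial_i\Phi=1/k-\Pr[Z\in C_i(t)]$. Any minimizer gives the required sets. □

In high dimension, a typical Gaussian vector is close to all these regions at once. This yields a monotone form of the Johnson–Lindenstrauss lemma. From now on, put
$$\tau=\sqrt{8\ln n/d},\qquad\text{so that}\qquad e^{-d\tau^2/2}=n^{-4}.$$

**Theorem 5.** *Let $p_1,\dots,p_n\in\mathbb R^d$ be arbitrary, and let $v_1,\dots,v_n\in\mathbb R^m$ have norms at most $r$. Let $G$ be a $d\times m$ matrix with independent $N(0,1/d)$ entries. With probability at least $1-n^{-3}$, there is a family $g_1,\dots,g_n$, monotone on $p_1,\dots,p_n$, such that*
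$$\|g_i-Gv_i\|\le\tfrac32\tau r\qquad\text{for all }i,$$
*and $g_i=g_j$ whenever $(p_i,v_i)=(p_j,v_j)$.*

*Proof.* By scaling, assume $r=1$. Apply Lemma 6 to the distinct points among the $p_i$, and let $C_i$ be the set belonging to $p_i$. The function $\varphi_i=\operatorname{dist}(\cdot,C_i)$ is convex and 1-Lipschitz. Put $\mu_i=\mathbb E\varphi_i(Z)$. By (1),
$$1/n\le\Pr[\varphi_i(Z)=0]\le e^{-d\mu_i^2/2},$$
so $\mu_i\le\tau/2$.

The vector $Gv_i$ is distributed as $\sigma Z$, where $\sigma=\|v_i\|\le1$. If $Z'$ is an independent copy of $Z$, Jensen's inequality gives
$$\mathbb E\varphi_i(\sigma Z)\le\mathbb E\varphi_i\big(\sigma Z+\sqrt{1-\sigma^2}\,Z'\big)=\mu_i.$$
By (1) again, $\varphi_i(Gv_i)>\frac32\tau$ has probability at most $n^{-4}$. Let $g_i$ be the point of $C_i$ nearest to $Gv_i$. This family is monotone by Lemma 6, and a union bound finishes the proof. □

Algorithm 1 uses Theorem 5 only to bound the value of a convex program. It never computes the regions.

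> **Algorithm 1: Monotone rounding** (for $\tau\le1/50$)
>
> 1. Solve Problem 2, obtaining $(a_i,w_i)$ of radius $\epsilon$. Put $r=\epsilon/\sqrt{1-25\tau}$.
> 2. In $\mathbb R^n\times\mathbb R^n$, put $v_i=(w_i,\,5\sqrt\tau\,r\,e_i)$ for $i\in A$, and $v_i=0$ otherwise.
> 3. Identify $W$ isometrically with $\mathbb R^d$. Draw a $d\times2n$ matrix $G$ with independent $N(0,1/d)$ entries.
> 4. Find an admissible family $g$ that minimizes $\max_i\|g_i-Gv_i\|$.
> 5. Return $\delta_i=a_i+g_i-g_0$.

**Theorem 6.** *If $d\ge20000\ln n$, Algorithm 1 runs in polynomial time and, with probability at least $2/3$, returns an attack of radius at most*
$$\Big(1+90\sqrt{\ln n/d}\Big)\,\mathrm{SDP}.$$
*Consequently, for all $d\ge\ln n$, Min-Radius has a randomized polynomial-time approximation algorithm with ratio $1+O(\sqrt{\ln n/d})$.*

*Proof.* The assumption means that $\tau\le1/50$. Admissibility is a system of linear constraints, so step 4 is a convex program. Since $r^2=\epsilon^2+25\tau r^2$ and every target has a movable end,
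$$\|a_i\|^2+\|v_i\|^2\le r^2\ \text{ for all }i,\qquad\|v_i-v_j\|^2\ge\|w_i-w_j\|^2+25\tau r^2\ \text{ on }H.\tag{5}$$

Consider the following three events.

1. *The value in step 4 is at most $\frac32\tau r$.* Apply Theorem 5 to the points $Py_i$. Pinned nodes share the same projection and have $v_i=0$, so the resulting family is admissible. The event fails with probability at most $n^{-3}$.

2. *For all $i$, $\|a_i+Gv_i\|\le(1+\tau)r$.* The expected square of the left side is at most $r^2$ by (5). The left side is distributed as an $r$-Lipschitz function of $Z$. By (1), each inequality fails with probability at most $n^{-4}$.

3. *For all targets, $\|G(v_i-v_j)\|\ge(1-\frac32\tau)\|v_i-v_j\|$.* Since $\mathbb E\|Z\|^2=1$ and $\operatorname{Var}\|Z\|\le1/d$, we have $\mathbb E\|Z\|\ge1-1/d\ge1-\tau/2$. By (1), each inequality fails with probability at most $n^{-4}$.

The total failure probability is at most $(2n+\binom n2)n^{-4}\le5/16$, because $n\ge2$. Suppose that all three events hold. For a target $\{i,j\}$, events 1 and 3 and the bound $\|v_i-v_j\|\le2r$ give
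$$\|g_i-g_j\|\ge\|v_i-v_j\|-6\tau r.$$
Together with (5), this yields
$$\|g_i-g_j\|^2\ge\|v_i-v_j\|^2-24\tau r^2\ge\|w_i-w_j\|^2+\tau r^2.\tag{6}$$
By Lemma 5, the output is an attack.

Event 1 also gives $\|g_0\|\le\frac32\tau r$. Using $(1-t)^{-1/2}\le1+t$ for $0\le t\le1/2$, we obtain
$$\|\delta_i\|\le\|a_i+Gv_i\|+\|g_i-Gv_i\|+\|g_0\|\le(1+4\tau)(1+25\tau)\epsilon\le(1+31\tau)\epsilon.$$
Since $31\sqrt8<88$, the first claim follows.

For $\ln n\le d<20000\ln n$, Theorem 4 gives a ratio of at most $10e$. In that range this is $1+O(\sqrt{\ln n/d})$. □

Polynomially many bits of precision suffice in both algorithms. The points $y_i$ and the subspace $W$ are rational, so admissibility is imposed exactly. In Theorem 4, the separation of the sampled points is also tested exactly. The remaining errors are absorbed by the term $\tau r^2$ in (6) and by the slack in the constants 10 and 90.

## 7 CONCLUSION

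For Euclidean link hiding with a fixed set of movable nodes, the free dimension $d$ governs how well the radius can be approximated. A randomized 2-approximation exists once $d$ exceeds a constant multiple of $\log n$, while no constant factor is possible for $d=o(\log n)$ unless NP $\subseteq$ BPP. Under the same assumption, the best ratio for $\ln n\le d\le n^{1-\gamma}$ is $1+\Theta(\sqrt{\ln n/d})$. In that range the worst-case gap of the semidefinite relaxation has the same order unconditionally, by Corollary 1 and Theorem 6.

Three questions remain open. First, we do not know how to derandomize Algorithm 1. Second, when $d$ is close to $n$, Corollary 1 gives $\ln(n/d)$ in place of $\ln n$, and the sharp Johnson–Lindenstrauss bound [17] suggests that the upper bound may improve there. Third, our algorithms apply when the targets are all pairs within a group, a case raised in [14], but our lower bounds do not cover it.
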